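# The Capacity of Blind Inverse Game Theory: Global Identification Fails at Half the Number of Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Blind Inverse Game Theory (Virk, Amaglobeli and Syed, 2025) recovers a unit reward vector $\theta\in\mathbb R^d$ and a temperature $\tau$ from the quantal response equilibrium of a zero-sum game. Its guarantees assume a rank condition at the unknown equilibrium. An $n\times n$ game supplies $D=2n-2$ equations, and for generic features the condition holds at almost every $(\theta,\tau)$ whenever $d\le D$. We show that a guarantee covering *every* $(\theta,\tau)$ stops at half this number. With Gaussian features, all pairs are almost surely identifiable if $d\le D/2$. If $d\ge(1/2+\varepsilon)D$, then with high probability one fully mixed equilibrium is explained by reward vectors at least $90^\circ$ apart and by a whole interval of temperatures, so no estimator is uniformly consistent. More generally, if $d/D\to\rho$, the largest identified set has dimension $\lfloor\rho/(1-\rho)\rfloor$ away from the jumps of this function. Below the threshold we prove a uniform conditioning bound and a uniform $N^{-1/2}$ rate. The identification results extend to Markov games.

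## 1 Introduction

Inverse game theory infers payoffs from observed play. When the players follow a quantal response equilibrium (QRE), the equilibrium conditions are linear in the payoffs. Liao et al. (2025) used this fact to recover linearly parameterized rewards at a known temperature.

Virk, Amaglobeli and Syed (2025), henceforth VAS, allow the temperature to be unknown. They normalize $\|\theta\|_2=1$ and obtain a bilinear system $X\theta=\tau y$. They show that $(\theta,\tau)$ is identifiable when $X$ has full column rank and $y\neq0$. Their Normalized Least Squares (NLS) estimator then converges at rate $N^{-1/2}$, with a constant that depends on $\sigma_{\min}(X)$.

### 1.1 The Challenge: A Rank Condition That Depends on the Answer

In regression, the design matrix can be inspected before any responses are seen. Here $X$ is built from the equilibrium, so it moves with both unknowns. An analyst who has chosen the features does not yet know whether the guarantee applies.

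One would like to replace the rank condition by a condition on the features alone. The natural test case is independent Gaussian features, which VAS use in their experiments. At any fixed strategy profile these features give $X$ full rank as soon as $d\le D$. The question is whether they do so at all of the model's equilibria simultaneously.

### 1.2 Our Contributions

The table gives the answer for large square games with Gaussian features.

| Limit of $d/D$ | Almost every $(\theta,\tau)$ | Largest identified set | Uniform estimation |
|---|---|---|---|
| in $(0,\frac12)$ | identifiable | a point | rate $N^{-1/2}$ |
| in $(\frac12,\frac23)$ | identifiable | dimension $1$ | impossible |
| in $(\frac k{k+1},\frac{k+1}{k+2})$, $k\ge2$ | identifiable | dimension $k$ | impossible |

**First**, for every game size $m\times n$ we find the exact largest $d$ at which almost every feature map identifies all pairs (Theorem 4.2). For square games it is $n-1$.

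**Second**, our main result shows that failure beyond this point is typical of Gaussian features (Theorem 4.3). The ambiguous equilibria give every action probability of order $1/n$. We deduce the dimension of the largest identified set (Corollary 4.4) and a minimax lower bound that does not decay with $N$ (Corollary 4.5).

**Third**, below the threshold we bound $\sigma_{\min}(X)$ by a constant for all rewards and all temperatures of order $n^{-1/2}$ or larger (Theorem 4.6). The rank condition and the dependence on $\sigma_{\min}(X)$ can therefore be removed from the guarantee of VAS for $d\le(1-\varepsilon)n$, and cannot be removed for $d\ge(1+\varepsilon)n$.

**Finally**, we extend the thresholds and the lower bound to Markov games with known dynamics (Theorem 5.1).

## 2 Related Work

**Inverse Game Theory.** The logit QRE is due to McKelvey and Palfrey (1995). Barbara et al. (2026) obtain minimax rates for the set of payoffs consistent with Nash play, without a feature model. Liu and Lin (2026) count the environments needed to restore a rank condition in dynamic games.

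**Relation to prior QRE-based identification.** The closest results are Proposition 2 of the identification theory in this line, namely the rank criterion of Liao et al. (2025), and its blind version in VAS (Theorem 4.4). Both concern one given equilibrium, and both papers build confidence sets for the case where the rank is deficient. The only restriction on $d$ that these criteria make explicit is $d\le D$. We determine when deficient equilibria exist and how deficient they can be.

**Bilinear Inverse Problems.** A factor of two between identifying one signal and identifying all signals is familiar from phase retrieval (Balan et al., 2006) and blind deconvolution (Li et al., 2017; Kech and Krahmer, 2017). It also appears in sufficient conditions for generic identification (McManus, 1992). Our dimension count follows this tradition. The converse of Kech and Krahmer intersects complex projective varieties. That method does not apply here, since strategies must be real and positive and the equations contain logarithms. Indeed, some feature maps identify all pairs at $d=D$.

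**Random Games and Random Equations.** The Nash equilibrium of a large Gaussian zero-sum game leaves a constant fraction of the actions unused (Berg and Engel, 1998). We need the opposite behavior from a whole subspace of games. Subag (2023) uses second moments to find zeros of random polynomial systems on a sphere. Our systems are bilinear and have positivity constraints.

We borrow several general techniques:

- combining a second moment with concentration (Frieze, 1990);
- transferring properties from a planted model (Achlioptas and Coja-Oghlan, 2008);
- treating compressible vectors separately (Rudelson and Vershynin, 2008);
- the penalized minimization of Ekeland (1974) and the parameterization of monotone graphs of Minty (1962).

## 3 Preliminaries: Entropy-Regularized Zero-Sum Games

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $P$ subtracts from a vector the mean of its entries.

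### 3.1 Matrix Games

Let $m,n\ge2$. A known feature map $\phi:[m]\times[n]\to\mathbb R^d$ defines payoffs $Q_\theta(a,b)=\langle\phi(a,b),\theta\rangle$. The QRE at temperature $\tau>0$ is the unique profile $z=(\mu,\nu)$ with
$$\mu\propto\exp(Q_\theta\nu/\tau),\qquad \nu\propto\exp(-Q_\theta^\top\mu/\tau).$$
It depends only on $\beta=\theta/\tau$, and we write it $z_\beta$. Let $\xi$ denote its smallest entry. Taking logarithms, a fully mixed profile is the QRE if and only if
$$X(z)\theta=\tau\,y(z),\quad\text{where}\quad X(z)\theta=(PQ_\theta\nu,\,-PQ_\theta^\top\mu),\quad y(z)=(P\log\mu,\,P\log\nu).\tag{3.1}$$
Both sides lie in the space $H$ of pairs of mean-zero vectors, which has dimension $D=m+n-2$.

VAS subtract the entry of a reference action instead of the mean. Their matrix has the same kernel as ours, and its least singular value is at least ours, because $\sum_a(w_a-w_1)^2\ge\|w\|^2$ for mean-zero $w$.

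We call the features **Gaussian** if all coordinates of $\phi$ are independent $N(0,1)$ variables.

### 3.2 Markov Games

For a game with $S$ states, VAS (Assumption 5.1) take the equilibrium Q-function to be $Q_\theta(s)(a,b)=\langle\phi(s,a,b),\theta\rangle$. Play at state $s$ is then the QRE of the matrix $Q_\theta(s)$.

A **block** $j$ is a pair (state, player), and $\bar j$ is the opponent's block at the same state. Put $Q^{(s,1)}_\theta=Q_\theta(s)$ and $Q^{(s,2)}_\theta=-Q_\theta(s)^\top$. Then (3.1) holds with
$$X(z)\theta=(PQ^j_\theta z_{\bar j})_j,\qquad y(z)=(P\log z_j)_j,\qquad D=\dim H=S(m+n-2).\tag{3.2}$$
This formula also defines $X(x)$, linearly in $x$, for arbitrary tuples of vectors. We write $X_\phi$ when the feature map matters.

## 4 Global Identification in Matrix Games

### 4.1 Problem Formulation and Ambiguity

The identified set of a profile $z$ is
$$\Theta(z)=\{(\theta,\tau):\|\theta\|=1,\ \tau>0,\ X(z)\theta=\tau y(z)\}.$$
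The map $(\theta,\tau)\mapsto\theta/\tau$ identifies it with the nonzero points of the affine space $\{\beta:X(z)\beta=y(z)\}$. When nonempty, it is therefore a manifold of dimension $\dim\ker X(z)$. A pair is **identifiable** if it is the only member of the identified set of its QRE.

**Definition 4.1.** The **ambiguity** of $\phi$ is $\kappa(\phi)=\max_{\beta\in\mathbb R^d}\dim\ker X(z_\beta)$. We call $\phi$ **globally identifiable** if $\kappa(\phi)=0$.

Thus $\kappa(\phi)$ is the dimension of the largest identified set. Including $\beta=0$ changes nothing, since every kernel vector of $X(z_0)$ also has equilibrium $z_0$.

### 4.2 Identifiability Conditions

**Theorem 4.2 (Exact Threshold for Generic Features).** Let $d^\star=\max\{\lceil D/2\rceil,|m-n|\}$.

- **(a)** If $d\le D$, then for almost every $\phi$ the identifiable pairs form an open dense set of full measure.
- **(b)** If $d\le d^\star$, almost every $\phi$ is globally identifiable.
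- **(c)** If $d>d^\star$, there is a nonempty open set of feature maps that are not globally identifiable.
- **(d)** If $d<D$, almost every $\phi$ has $\kappa(\phi)\le d/(D-d)$.

*Proof Sketch (Appendix B).* Requiring $X(z)$ to have a $k$-dimensional kernel and to contain $y(z)$ in its range imposes $(k+1)(D-d+k)$ conditions. The profile has only $D$ degrees of freedom. For (c) we construct a solution that persists under perturbation.

The failure in (c) comes from strategic interaction. If every feature has the separable form $f(a)-g(b)$, then $X$ is constant, and $d=D$ features can be globally identifiable. Theorem 4.2 therefore leaves open what happens for most feature maps when $d^\star<d\le D$.

### 4.3 The Lower Bound

**Theorem 4.3 (Ambiguous Equilibria for Gaussian Features).** Fix an integer $k\ge1$ and $\rho\in(\frac k{k+1},1)$. There is $c>0$ such that the following holds for all large $m=n$ and all $\rho D\le d\le D$. For Gaussian features, with probability at least $1-e^{-cn}$, there is a profile $z$ with all entries in $[c/n,\,1/(cn)]$ such that:

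1. $\Theta(z)$ is nonempty and has dimension at least $k$.
2. For **every** $\tau\in(0,c/\sqrt n]$ there are $(\theta_+,\tau),(\theta_-,\tau)\in\Theta(z)$ with $\langle\theta_+,\theta_-\rangle\le0$.
3. $z$ is an exact Nash equilibrium of $Q_v$ for some unit vector $v$.

The scale $n^{-1/2}$ is natural, since it is the typical size of a Gaussian payoff averaged over a spread-out opponent. By item 2, revealing the temperature does not remove the ambiguity. By item 3, the same behavior is also consistent with perfect rationality.

*Proof Sketch (Appendix C).* We look for $k+1$ orthonormal reward vectors whose games share a fully mixed Nash equilibrium. We plant such a configuration with a little noise and show that the planted law has polynomial second moment relative to the Gaussian law. Positivity costs a factor $2^n$ per player in this computation, and bilinearity gains the same factor. Concentration then places a typical feature map near one with an exact, well-conditioned solution. A descent argument corrects the solution so that one reward vector satisfies (3.1) while the other $k$ remain in $\ker X(z)$.

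Theorems 4.2(d) and 4.3 together give the following.

**Corollary 4.4 (Size of Partial Identification).** Let $m=n\to\infty$ and $d/D\to\rho\in(0,1)$, where $\rho/(1-\rho)$ is not an integer. For Gaussian features, $\kappa(\phi)=\lfloor\rho/(1-\rho)\rfloor$ with probability $1-e^{-\Omega(n)}$.

The non-identifiable pairs have measure zero, but excluding them does not restore a uniform guarantee.

**Corollary 4.5 (No Uniform Rate).** In the setting of Theorem 4.3 with $k=1$, let $\mathcal P$ be the set of *identifiable* pairs with $c/8\le\tau\sqrt n\le2c$ and $\xi\ge c/(2n)$. With probability at least $1-e^{-cn}$ over $\phi$, for every $N$ and every estimator based on $N$ independent plays,
$$\sup_{(\theta,\tau)\in\mathcal P}\Pr\big(\|\hat\theta-\theta\|\ge\tfrac23\big)\ge\tfrac12,\qquad\sup_{(\theta,\tau)\in\mathcal P}\Pr\big(|\hat\tau/\tau-1|\ge\tfrac12\big)\ge\tfrac12 .$$

The proof is in Appendix D.1. Every pair in $\mathcal P$ satisfies the hypotheses of the finite-sample theorem of VAS. So no estimator achieves their bound with constants that depend only on the features and on bounds for $\xi$ and $\tau$.

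### 4.4 Matching Guarantees Below the Threshold

Let $\hat z$ be the empirical profile of $N$ independent plays. In the coordinates of (3.1), NLS computes
$$\hat\beta=X(\hat z)^\dagger y(\hat z),\qquad\hat\theta=\hat\beta/\|\hat\beta\|,\qquad\hat\tau=1/\|\hat\beta\|.$$
If $\hat\beta$ is zero or undefined, take any unit $\hat\theta$ and $\hat\tau=\infty$.

**Theorem 4.6 (Uniform Recovery).** Fix $\varepsilon\in(0,1)$ and $t_0>0$. There are $c,C>0$ such that the following holds for all large $m=n$ and all $d\le(1-\varepsilon)n$. For Gaussian features, with probability at least $1-e^{-cn}$, simultaneously for all unit $\theta$ and all $\tau\ge t_0/\sqrt n$:

1. $\sigma_{\min}(X(z_{\theta/\tau}))\ge c$.
2. If $\delta\in(0,1)$ and $N\ge C\xi^{-1}\log(4n/\delta)$, then with probability at least $1-\delta$ over the plays,
$$\|\hat\theta-\theta\|+|\tau/\hat\tau-1|\le C\tau\sqrt{\frac{n\log(4n/\delta)}{\xi N}}.$$

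In the range of $\tau$ and $\xi$ used in Corollary 4.5, this bound is $O(\sqrt{n\log(4n/\delta)/N})$.

*Proof Sketch (Appendix D.2).* A small singular value yields two orthonormal reward vectors that approximately satisfy $4n-4$ Gaussian equations. Monotonicity of the logarithm bounds the covering dimension of the unknowns by $2n+2d+1$. A union bound then applies.

## 5 Extension to Markov Games

Fix a known transition kernel $\mathsf T$, an initial distribution and a discount factor $\gamma<1$. Let $\mathrm{val}_\tau$ be the value of the entropy-regularized matrix game. By the Bellman equation, each pair $(\theta,\tau)$ is realized by the reward
$$r_{\theta,\tau}(s,a,b)=Q_\theta(s)(a,b)-\gamma\sum_{s'}\mathsf T(s'|s,a,b)\,\mathrm{val}_\tau(Q_\theta(s')).$$

**Theorem 5.1 (Thresholds for Markov Games).** Fix $S\ge1$, and put $D=S(m+n-2)$ and $d^\star=\max\{\lceil D/2\rceil,S|m-n|\}$. Theorems 4.2 and 4.3 and Corollaries 4.4 and 4.5 hold with constants that may depend on $S$. In Corollary 4.5 the data are $N$ steps of a state-action trajectory. The two pairs in item 2 of Theorem 4.3 can also be taken to satisfy
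$$\|r_{\theta_+,\tau}-r_{\theta_-,\tau}\|_\infty\ge1-\gamma.$$

*Proof.* Appendices B, C and D.1 are written for general $S$. For the last claim, Fact F2 below shows that the $Sn^2\times d$ feature matrix has least singular value at least $n\sqrt{S/2}$ with probability $1-e^{-\Omega(n)}$. Since $\|\theta_+-\theta_-\|\ge\sqrt2$, this gives $\|Q_{\theta_+}-Q_{\theta_-}\|_\infty\ge1$. The claim follows because $\mathrm{val}_\tau$ is 1-Lipschitz in the sup norm. ∎

## 6 Conclusion

With Gaussian features, a square zero-sum game identifies almost every reward and temperature for up to $2n-2$ features, but identifies all of them only up to $(1+o(1))n$ features. The second number is also the limit for guarantees that do not depend on the conditioning of the unknown equilibrium.

Theorem 4.2 is exact for all sizes. The high-probability results concern square games with a fixed number of states, and the ambiguous equilibria we construct have temperature $O(n^{-1/2})$. We have not determined the critical window, the Gaussian threshold for rectangular games, or the threshold when only higher temperatures are allowed.

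## Appendix A: Background and Derivations

We use the following standard facts.

**F1 (Concentration).** If $f$ is a 1-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}f\le1$, and each tail of $f-\mathbb Ef$ beyond $t$ has probability at most $e^{-t^2/2}$.

**F2 (Least singular value; Davidson and Szarek, 2001).** An $M\times r$ standard Gaussian matrix with $M\ge r$ has $\sigma_{\min}\ge\sqrt M-\sqrt r-t$ with probability at least $1-e^{-t^2/2}$.

**F3 (Small balls).** Let a Gaussian vector in dimension $M\ge n/3$ have covariance $\succeq\sigma^2I/n$. It lies in any given ball of radius $\delta$ with probability at most $(3\delta/\sigma)^M$. This follows by multiplying the maximum density by the volume bound $(2\pi e/M)^{M/2}\delta^M$.

**F4 (Nets).** A $\delta$-separated subset of a ball of radius $R$ in $\mathbb R^r$ has at most $(1+2R/\delta)^r$ points. By projection, any set of unit vectors within distance $\delta$ of an $r$-dimensional subspace contains a $4\delta$-net of itself with at most $(1+1/\delta)^r$ points.

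**F5 (Random frames; Eaton, 1989, Chapter 7).** Let $V,V'$ be independent uniform $d\times p$ matrices with orthonormal columns, where $d\ge2p$. Then $R=V^\top V'$ has density $c_{d,p}\det(I-R^\top R)^{(d-2p-1)/2}$ on $\{\|R\|_{\rm op}<1\}$. Integrating over $\|R\|\le d^{-1/2}$ shows that $c_{d,p}\le C_pd^{p^2/2}$.

**F6 (Sheppard's formula).** Two standard Gaussians with correlation $r$ are both positive with probability $\frac14+\frac1{2\pi}\arcsin r$.

Define $\|\phi\|_*=\max_s\sup_{\|\theta\|=1}\|Q_\theta(s)\|_{\rm op}$. Then
$$\|\phi\|_*\le\|\phi\|,\qquad\|X_\phi(x)\|_{\rm op}\le\|\phi\|_*\|x\|.\tag{A.1}$$

**Lemma A.1.** Let $m=n$ and $d\le2Sn$, and let $\phi$ be Gaussian.

- **(a)** For a constant $C_0=C_0(S)$, we have $\|\phi\|_*\le C_0\sqrt n$ with probability at least $1-e^{-n}$.
- **(b)** Fix $x$ with $\langle x_j,\mathbf 1\rangle^2\ge n/2$ for all $j$. For orthonormal $v_1,v_2,\dots$, the vectors $X(x)v_i$ are i.i.d. centered Gaussians with covariance $\succeq I/2$ on $H$.

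*Proof.* (a) The supremum of a trilinear form over three unit spheres is at most twice its maximum absolute value over $1/6$-nets. Take a union bound over $S\cdot13^{2n+d}$ standard Gaussians.

(b) The matrices $Q_{v_i}(s)$ are independent standard Gaussian matrices. For $w\in H$, the variance of $\langle w,X(x)v_i\rangle$ is $\sum_s\|M_s\|^2$, where
$$M_s=w_{(s,1)}x_{(s,2)}^\top-x_{(s,1)}w_{(s,2)}^\top.$$
The orthogonal components $PM_s(I-P)$ and $(I-P)M_sP$ have squared norms at least $\|w_{(s,1)}\|^2/2$ and $\|w_{(s,2)}\|^2/2$. ∎

## Appendix B: Proof of Theorem 4.2

We use the notation (3.2) and the value of $d^\star$ in Theorem 5.1. The profile $z_0$ is uniform.

A separable feature $f_s(a)-g_s(b)$ with mean-zero $f_s,g_s$ contributes the column $(f_s,g_s)_s$ to $X(z)$ at every profile. So for each profile $z$, the linear map $\phi\mapsto X_\phi(z)$ is onto the space of linear maps $\mathbb R^d\to H$. In particular, if $d\le D$, then $X(z_0)$ has full column rank for almost every $\phi$.

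**Part (a).** The derivative of $y(z)-X(z)\beta$ in $z$, as an operator on $H$, is positive definite plus skew-symmetric. It is therefore invertible, and $\beta\mapsto z_\beta$ is real analytic by the implicit function theorem. The analytic function $\det\big(X(z_\beta)^\top X(z_\beta)\big)$ is nonzero at $\beta=0$. Its zero set is thus closed and null.

**Parts (b) and (d).** Consider a smooth family of linear subspaces whose codimension exceeds the dimension of the parameter manifold. Its union is null, being the smooth image of a manifold of smaller dimension than the ambient space.

Suppose a QRE $z\ne z_0$ has $\dim\ker X(z)=k\ge1$. The range $U$ of $X(z)$ has dimension $r=d-k$ and contains $y(z)\ne0$. Pairs $(z,U)$ with $z\ne z_0$, $\dim U=r$ and $y(z)\in U$ form a manifold of dimension $D+(r-1)(D-r)$. For each pair, the requirement $\operatorname{range}X_\phi(z)\subseteq U$ imposes $d(D-r)$ independent linear conditions on $\phi$. Outside a null set of feature maps we must therefore have
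$$(k+1)(D-d+k)\le D.$$
This implies $k\le d/(D-d)$, which proves (d). It is impossible if $d\le\lceil D/2\rceil$, since the left side is then at least $2(\lfloor D/2\rfloor+1)$.

To finish (b), assume by symmetry that $m\le n$, and let $d\le S(n-m)$. A unit kernel vector $v$ satisfies $PQ_v(s)^\top\mu_s=0$ for all $s$. These are $S(n-1)$ independent linear conditions on $\phi$. The parameters $(v,(\mu_s)_s)$ have dimension $d-1+S(m-1)<S(n-1)$, so such feature maps form a null set.

**Part (c).** Let $m\le n$. Fix an $m\times n$ matrix $J$ of rank $m-1$ with zero row and column sums. Define operators on $H$, state by state, by
$$\mathcal J(h_1,h_2)=(Jh_2,-J^\top h_1),\qquad Y(h_1,h_2)=(mh_1,nh_2),\qquad K=\mathcal JY^{-1}.$$
Here $Y$ is the derivative of $y$ at $z_0$. Put $r=S(m-1)$ and $\ell=S(n-m)$. The singular value decomposition of $J$ gives a basis $e_1,f_1,\dots,e_r,f_r,g_1,\dots,g_\ell$ of $H$ in which $K$ swaps the lines $\mathbb Re_i$ and $\mathbb Rf_i$ and annihilates each $g_l$.

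We build a subspace $U$ from the following vectors:

- for as many $i$ as possible, $e_i+g$ and $f_i+g'$, where $g,g'$ are two unused vectors $g_l$;
- $e_i$ for each remaining $i$;
- each remaining $g_l$.

Then $U+KU=H$. The dimension of $U$ is $\ell$ if $\ell\ge2r$, and $r+\lceil\ell/2\rceil$ otherwise. In both cases it equals $d^\star$.

Since $d-1\ge d^\star$, there is a linear surjection $M:\mathbb R^{d-1}\to U$. Let $\phi^0$ have first feature $J$ at every state, and choose its other features separable so that
$$X_{\phi^0}(z)(\theta_1,\theta')=\theta_1\mathcal J(z-z_0)+M\theta'.$$
Consider the map
$$G_\phi(z,v',\beta')=\big(X_\phi(z)(1,v'),\ X_\phi(z)(0,\beta')-y(z)\big).$$
For $\phi=\phi^0$ it vanishes at $(z_0,0,0)$, where its derivative is $(h,v',\beta')\mapsto(\mathcal Jh+Mv',\,M\beta'-Yh)$. This derivative is onto $H\times H$: to reach $(w_1,w_2)$, solve $Mv'+KM\beta'=w_1+Kw_2$ and take $h=Y^{-1}(M\beta'-w_2)$.

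By the implicit function theorem, $G_\phi$ has a zero for every $\phi$ near $\phi^0$. At that zero, $z=z_{(0,\beta')}$ and $(1,v')\in\ker X_\phi(z)$. Hence $\kappa(\phi)\ge1$. ∎

## Appendix C: Proof of Theorem 4.3

Put $p=k+1$. Fix $\rho'\in(1-1/p,\rho)$, and define $\alpha\in(0,1/3)$ by
$$p(1-\rho')=1-3\alpha.$$
Constants depend only on $S,k,\rho$ unless a subscript indicates otherwise, and $n$ is large.

For $x\in(\mathbb R^n)^{2S}$ and $V=(v_1,\dots,v_p)\in\mathbb R^{d\times p}$, let
$$F_\phi(x,V)=n^{-1/2}X_\phi(x)V\in H^p.$$
Its derivative $\partial F_\phi(\omega)$ at $\omega=(x,V)$ is bilinear in $(\phi,\omega)$. By (A.1),
$$\|F_\phi(\omega)\|\le n^{-1/2}\|\phi\|_*\|x\|\|V\|,\qquad\|\partial F_\phi(\omega)\|_{\rm op}\le n^{-1/2}\|\phi\|_*\|\omega\|.\tag{C.1}$$

A **configuration** is an $\omega=(x,V)$ in which each $x_j$ is a nonnegative unit vector and $V$ has orthonormal columns. Let $\pi$ be the law under which $V$ is uniform and $x_j=|g_j|/\|g_j\|$, where the $g_j$ are standard Gaussian vectors and all choices are independent. Define
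$$L_\omega=\{\phi:Q^j_{v_i}x_{\bar j}=0\text{ for all }i,j\}.$$
Then $F_\phi(\omega)=0$ for $\phi\in L_\omega$. The orthogonal complement is
$$L_\omega^\perp=\operatorname{span}(V)\otimes\bigoplus_sT_s,\qquad T_s=\{hx_{(s,2)}^\top+x_{(s,1)}h'^\top:h,h'\in\mathbb R^n\}.$$
It has dimension $pS(2n-1)$. Let $\Pi_\omega$ be the orthogonal projection onto it.

### C.1 The Second Moment

Define $\psi(q)=1$ on $[0,1/\sqrt2]$ and $\psi(q)=2q\sqrt{1-q^2}$ on $[1/\sqrt2,1]$.

**Lemma C.1 (Overlap of Positive Vectors).** Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $q=\langle|g|,|g'|\rangle/(\|g\|\|g'\|)$. For $q_0\in[1/\sqrt2,1)$,
$$\Pr(q\ge q_0)\le e^{1/(1-q_0)}\,\psi(q_0)^n.$$

*Proof.* For $r\in(0,1)$, F6 gives
$$\mathbb Ee^{r\langle|g|,|g'|\rangle}=M(r)^n,\qquad M(r)=\frac{1+\frac2\pi\arcsin r}{\sqrt{1-r^2}}.$$
Put $u=rq_0$. Since $q$ is independent of the two norms, $M(r)^n\ge\Pr(q\ge q_0)\,\mathbb Ee^{u\|g\|\|g'\|}$. Write $2\|g\|\|g'\|=\|g\|^2+\|g'\|^2-(\|g\|-\|g'\|)^2$ and rescale both vectors. This gives
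$$\mathbb Ee^{u\|g\|\|g'\|}=(1-u)^{-n}\,\mathbb E\exp\Big(-\frac{u(\|g\|-\|g'\|)^2}{2(1-u)}\Big)\ge(1-u)^{-n}e^{-u/(1-u)},$$
by Jensen's inequality and $\operatorname{Var}\|g\|\le1$. It now suffices to choose $r$ with $(1-rq_0)M(r)\le\psi(q_0)$.

*Case $q_0\ge4/5$.* Take $r=q_0$. We need $1+\frac2\pi\arcsin q_0\le2q_0$. This holds at $1$, and it holds at $4/5$ because $\sin(3\pi/10)=(1+\sqrt5)/4>4/5$. Convexity of $\arcsin$ gives it in between.

*Case $q_0\le4/5$.* Take $r=1/2$, so that $M(r)=8/(3\sqrt3)<1.54$. The affine function $1.54(1-q_0/2)$ is below $0.996$ at $1/\sqrt2$, where $\psi=1$. It equals $0.924$ at $4/5$, where $\psi=0.96$. Concavity of $\psi$ on this interval completes the proof. ∎

For $\varepsilon\in(0,1/2)$, put $\lambda=1-\varepsilon^2$. Let $\mathbb P_0$ be the standard Gaussian law of $\phi$. Define the **planted law**
$$\mathbb P_1=\int N(0,I-\lambda\Pi_\omega)\,d\pi(\omega),\qquad\Lambda=d\mathbb P_1/d\mathbb P_0.$$

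**Lemma C.2 (Polynomial Second Moment).** $\mathbb E_0\Lambda^2\le C_\varepsilon n^C$.

*Proof.* For covariances $0\prec\Sigma,\Sigma'\preceq I$, a Gaussian integral shows that the product of their likelihood ratios has $\mathbb P_0$-mean $\det(I-(I-\Sigma)(I-\Sigma'))^{-1/2}$. Hence, for independent $\omega,\omega'\sim\pi$,
$$\mathbb E_0\Lambda^2=\mathbb E\det(I-\lambda^2\Pi_\omega\Pi_{\omega'})^{-1/2}.$$

Put $q_j=\langle x_j,x_j'\rangle$, and let $t_1,\dots,t_p$ be the squared singular values of $V^\top V'$. Fix a state and drop its index. The projection onto $T$ is $M\mapsto M-(I-x_1x_1^\top)M(I-x_2x_2^\top)$. For $h\perp x_1,x_1'$, projecting $hx_2^\top$ onto $T'$ gives $q_2hx_2'^\top$, and projecting back gives $q_2^2hx_2^\top$. The same holds with the players exchanged.

So the product of the two projections, acting on $T$, has $n-2$ eigenvalues $q_1^2$, another $n-2$ eigenvalues $q_2^2$, and three more in $[0,1]$. Taking tensor products,
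$$\det(I-\lambda^2\Pi_\omega\Pi_{\omega'})^{-1/2}\le C_\varepsilon\prod_j\prod_{i=1}^p(1-t_i\lambda^2q_j^2)^{-n/2}.$$

By F5, the density of $V^\top V'$ is at most $Cd^{p^2/2}\prod_i(1-t_i)^{(d-2p-1)/2}$. Since $\rho>1-1/p$, we have $d-2p-1\ge2Sn(p-1)/p$. The density times the determinant term is therefore at most
$$C_\varepsilon d^{p^2/2}\prod_j\prod_{i=1}^p\left[\frac{(1-t_i)^{p-1}}{(1-t_i\lambda^2q_j^2)^p}\right]^{n/(2p)}.$$
For $t\in[0,1]$ and $q\in[0,1)$,
$$\frac{(1-t)^{p-1}}{(1-tq^2)^p}\le\frac{1-t}{(1-tq^2)^2}\le\psi(q)^{-2}.$$
When $q^2\le1/2$, the last step uses $(1-tq^2)^2\ge1-t$. Otherwise it is the AM–GM inequality applied to $1-tq^2=(1-q^2)+q^2(1-t)$.

Integrate over the bounded set of $p\times p$ contractions and use the independence of the $q_j$:
$$\mathbb E_0\Lambda^2\le C_\varepsilon d^{p^2/2}(\mathbb EZ)^{2S},\qquad Z=\psi(\lambda q)^{-n}\in[1,\psi(\lambda)^{-n}].$$
Any $w\in(1,\psi(\lambda)^{-n}]$ equals $\psi(q_0)^{-n}$ for some $q_0\in(1/\sqrt2,\lambda]$. Lemma C.1 gives $\Pr(Z\ge w)\le\Pr(q\ge q_0)\le e^{1/\varepsilon^2}/w$. Integrating in $w$ gives $\mathbb EZ\le C_\varepsilon n$. ∎

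### C.2 Planted Solutions Are Well Conditioned

Choose $\zeta_0\in(0,1/2)$ so that a standard Gaussian has absolute value outside $[2\zeta_0,1/(2\zeta_0)]$ with probability at most $\alpha/(8S)$. Call a configuration **spread** if:

- $\langle x_j,\mathbf 1\rangle^2\ge n/2$ and $n\sum_ax_j(a)^4\le4$ for every $j$;
- at most $\alpha n/2$ entries of $\sqrt n\,x$ lie outside $[\zeta_0,1/\zeta_0]$.

A standard Gaussian $g$ has $(\mathbb E|g|)^2=2/\pi>1/2$ and $\mathbb Eg^4=3$. By the law of large numbers, a random configuration is spread with probability $1-o(1)$.

For $W\in H^p$, let $\mathcal N(W)$ be the smallest norm of $\partial F_\phi(\omega)^\top W$ that remains after deleting at most $\alpha n$ of its $x$-coordinates. Call $\phi$ **$c$-regular** if $\|\phi\|_*\le2C_0\sqrt n$ and there is a spread $\omega$ with $\phi\in L_\omega$ and $\mathcal N(W)\ge c\|W\|$ for all $W$.

**Lemma C.3 (Regularity).** There is $c_*>0$ such that, uniformly over spread $\omega$, a standard Gaussian element of $L_\omega$ is $c_*$-regular with probability $1-o(1)$.

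*Proof.* Extend $V$ to an orthonormal basis by $u_1,\dots,u_{d-p}$, and put $R_j=I-x_jx_j^\top$. Projecting a Gaussian feature map onto $L_\omega$ leaves each $Q_{u_l}(s)$ unchanged and replaces $Q_{v_i}(s)$ by $R_{(s,1)}Q_{v_i}(s)R_{(s,2)}$. These matrices remain independent, and $\|\phi\|_*$ at most doubles. So the norm bound holds with probability $1-o(1)$. On that event $\mathcal N$ is $C_1$-Lipschitz, by (C.1). It is also positively homogeneous.

Write $W=(w_{ij})$, where $i\le p$ and $j$ is a block, and put $W_j=(w_{ij})_i$. We show by induction on $\ell\le2S$ that, with probability $1-o(1)$, every $W$ supported on $\ell$ blocks satisfies $\mathcal N(W)\ge c_\ell\|W\|$. The case $\ell=0$ holds with $c_0=1$.

Fix a set $I$ of $\ell\ge1$ blocks. There are boundedly many such sets. Put $\eta=\min\{1/2,\,c_{\ell-1}/(4C_1)\}$. If a unit $W$ supported on $I$ has $\|W_j\|\le\eta$ for some $j\in I$, then removing that block gives $\mathcal N(W)\ge c_{\ell-1}/2-C_1\eta\ge c_{\ell-1}/4$. Let $\mathcal W$ be the set of remaining unit vectors supported on $I$.

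**Reducing the dimension.** Let $H_I$ be the part of $H$ supported on $I$, and let $d_\ell=\lfloor\rho'\ell n\rfloor\le d-p$. Let $A$ have as columns the $H_I$-components of $n^{-1/2}X(x)u_l$ for $l\le d_\ell$. By Lemma A.1(b) and F2, $\sigma_{\min}(A)\ge c_A$ for a constant $c_A>0$, with probability $1-o(1)$. Condition on such an $A$, and put $\mathcal K=\ker A^\top\subseteq H_I$. Then
$$\dim\mathcal K^p=p\big(\ell(n-1)-d_\ell\big)\le(1-3\alpha)\ell n.$$
The $V$-part of $\partial F^\top W$ is $n^{-1/2}X(x)^\top W$. Hence
$$\mathcal N(W)\ge\|A^\top W\|\ge c_A\operatorname{dist}(W,\mathcal K^p).$$
For $\delta\in(0,1)$, F4 gives a $4\delta$-net of the members of $\mathcal W$ within $\delta$ of $\mathcal K^p$, with at most $(2/\delta)^{(1-3\alpha)\ell n}$ points. This net depends only on $A$. If some $W\in\mathcal W$ has $\mathcal N(W)\le c_A\delta$, then some net point has $\mathcal N\le C\delta$.

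**One net point.** Fix $W\in\mathcal W$ and a set $B$ of at most $\alpha n$ deleted coordinates. The $x$-part $G$ of $\partial F^\top W$ is Gaussian and independent of $A$, with
$$\langle G,h\rangle=n^{-1/2}\sum_{i,s}\big\langle Q_{v_i}(s),\ w_{i,(s,1)}h_{(s,2)}^\top-h_{(s,1)}w_{i,(s,2)}^\top\big\rangle.$$
Let $E$ be the space of $h$ that vanish on $B$, are supported on $\{\bar j:j\in I\}$, and satisfy $h_j\perp x_j,w_{1j},\dots,w_{pj}$ for every $j$. Then
$$\dim E\ge\ell(n-p-1)-\alpha n\ge(1-2\alpha)\ell n.$$
For $h\in E$, the two rank-one terms above are orthogonal after applying the projections $R_j$. Also $\|R_jw_{ij}\|^2\ge\|w_{ij}\|^2/2$, since $w_{ij}\perp\mathbf 1$ and $\|Px_j\|^2\le1/2$. Therefore
$$\operatorname{Var}\langle G,h\rangle=\frac1n\sum_{i,j}\|R_jw_{ij}\|^2\|h_{\bar j}\|^2\ge\frac{\eta^2}{2n}\|h\|^2.$$
Apply F3 to the projection of $G$ onto $E$. For small $\delta$, the norm of $G$ outside $B$ is at most $C\delta$ with probability at most $(C'\delta/\eta)^{(1-2\alpha)\ell n}$.

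**Union bound.** Summing over $B$ and the net gives
$$2^{2Sn}(2/\delta)^{(1-3\alpha)\ell n}(C'\delta/\eta)^{(1-2\alpha)\ell n},$$
which is at most $e^{-n}$ for a small constant $\delta$. Take $c_\ell=\min\{c_{\ell-1}/4,\,c_A\delta\}$ and $c_*=c_{2S}$. ∎

### C.3 From Approximate Solutions to Exact Equilibria

**Lemma C.4 (Correction).** There are constants $\zeta,t\in(0,1)$ with the following property. If $\|\phi-\tilde\phi\|\le\zeta\sqrt n$ for some $c_*$-regular $\tilde\phi$, then there are a profile $z$ with entries in $[\zeta^2/n,\,1/(\zeta^2n)]$ and linearly independent $v_1,\dots,v_p$, with $\|v_1\|\le3/2$, such that
$$X_\phi(z)v_1=\frac t{\sqrt n}\,y(z),\qquad X_\phi(z)v_i=0\quad(2\le i\le p).$$

*Proof.* Let $\omega_0=(x^0,V^0)$ witness the regularity of $\tilde\phi$. Take parameters $r\le\zeta_0\sqrt{\alpha/2}$ and $\zeta\le\zeta_0/2$. Let $\Omega$ be the compact set of $\omega=(x,V)$ with $\|\omega-\omega_0\|\le r$ and all entries of $\sqrt n\,x$ in $[\zeta,1/\zeta]$. Points of $\Omega$ need not be normalized. Define
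$$e(x)_j=n^{-1}\|x_{\bar j}\|_1\,P\log x_j,\qquad\Psi(x,V)=F_\phi(x,V)-t\,(e(x),0,\dots,0).$$

On $\Omega$, the factor $\|x_{\bar j}\|_1$ is at most $\sqrt n/\zeta$ and has gradient of norm $\sqrt n$. The factor $P\log x_j$ has norm at most $\sqrt n\log(1/\zeta)$ and derivative of operator norm at most $\sqrt n/\zeta$. So $e$ and its derivative are bounded by a constant $C_\zeta$.

Obtain $\omega_1$ from $\omega_0$ by clipping the entries of $\sqrt n\,x^0$ to $[\zeta,1/\zeta]$. In each block, raising entries costs at most $\zeta^2$ in squared norm. Lowering entries costs at most $\zeta^2n\sum_ax^0_j(a)^4\le4\zeta^2$. Using (C.1) and $F_{\tilde\phi}(\omega_0)=0$, we get
$$\|\omega_1-\omega_0\|\le C\zeta,\qquad\|\Psi(\omega_1)\|\le C\zeta+C_\zeta t,$$
$$\sup_{\omega\in\Omega}\|\partial\Psi(\omega)-\partial F_{\tilde\phi}(\omega_0)\|_{\rm op}\le C(r+\zeta)+C_\zeta t.$$
Choose $r$, then $\zeta$, then $t$, so that these three bounds are at most $r/4$, $c_*r/16$ and $c_*/2$ respectively.

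Let $\omega=(x,V)$ minimize $\|\Psi(\omega)\|+\frac{c_*}4\|\omega-\omega_1\|$ over $\Omega$. Comparison with $\omega_1$ gives $\|\omega-\omega_1\|\le r/4$, and so $\|\omega-\omega_0\|\le r/2$.

Let $B$ be the set of coordinates where $\sqrt n\,x$ equals $\zeta$ or $1/\zeta$. An entry of $\sqrt n\,x^0$ in $[\zeta_0,1/\zeta_0]$ must move by at least $\zeta_0/2$ to reach either value. Hence
$$|B|\le\alpha n/2+r^2n/\zeta_0^2\le\alpha n.$$

Suppose $\Psi(\omega)\ne0$. The gradient of $\|\Psi\|$ at $\omega$ is $\partial\Psi(\omega)^\top W$, where $W=\Psi(\omega)/\|\Psi(\omega)\|$. By regularity, it still has norm at least $c_*/2$ after its coordinates in $B$ are set to zero. A short step against this truncated gradient stays in $\Omega$. The step lowers $\|\Psi\|$ at rate at least $c_*/2$ and raises the penalty at rate at most $c_*/4$. This contradicts minimality, so $\Psi(\omega)=0$.

Put $z_j=x_j/\|x_j\|_1$, whose entries lie in the stated range. Multiplying block $j$ of the equation $\Psi=0$ by $\sqrt n/\|x_{\bar j}\|_1$ gives the claimed equations. Finally, $\|V-V^0\|\le1/2$ gives linear independence and $\|v_1\|\le3/2$. ∎

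### C.4 Completing the Proof

Let $f(\phi)$ be the distance from $\phi$ to the set of $c_*$-regular feature maps. The constants $c_*,\zeta,t$ do not depend on $\varepsilon$, so we may now choose $\varepsilon$ with $\varepsilon\sqrt{8pS}=\zeta/2$.

**A typical feature map is close to a regular one.** Under $\mathbb P_1$ we can write $\phi=\tilde\phi+\varepsilon\Pi_\omega\phi'$, where $\omega\sim\pi$, $\tilde\phi$ is standard Gaussian on $L_\omega$, and $\phi'$ is standard Gaussian. By Lemma C.3, $\tilde\phi$ is regular with probability $1-o(1)$. By Markov's inequality, $\|\Pi_\omega\phi'\|^2\le8pSn$ with probability at least $3/4$. Thus $\mathbb P_1(f\le\zeta\sqrt n/2)\ge1/2$.

The Cauchy–Schwarz inequality and Lemma C.2 give
$$\mathbb P_0(f\le\zeta\sqrt n/2)\ge\frac1{4\,\mathbb E_0\Lambda^2}\ge n^{-C}.$$
Since $f$ is 1-Lipschitz, the lower tail in F1 forces $\mathbb E_0f\le\zeta\sqrt n/2+O(\sqrt{\log n})$. The upper tail then gives $\mathbb P_0(f\ge\zeta\sqrt n)\le e^{-\zeta^2n/32}$. Outside this event, Lemma C.4 applies.

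**The three conclusions.** The affine space $\{\beta:X(z)\beta=y(z)\}$ contains $\sqrt n\,v_1/t$ and has dimension at least $p-1=k$. This proves item 1.

Let $\beta_0$ be its point of least norm, so that $\|\beta_0\|\le3\sqrt n/(2t)$. Let $v$ be a unit vector in $\ker X(z)$. Then $v\perp\beta_0$. For $\tau\le t/(3\sqrt n)$, put
$$\theta_\pm=\tau\beta_0\pm\sqrt{1-\tau^2\|\beta_0\|^2}\;v.$$
These are unit vectors satisfying (3.1), and $\langle\theta_+,\theta_-\rangle=2\tau^2\|\beta_0\|^2-1\le0$. This proves item 2.

The equation $X(z)v=0$ says that in the game $Q_v$ each player is indifferent among all actions. This proves item 3. ∎

## Appendix D: Proofs of the Statistical Results

### D.1 Proof of Corollary 4.5

Work on the events of Theorems 4.3 and 4.2(a), and put $\tau_0=c/\sqrt n$. For the first bound, take the pairs $(\theta_\pm,\tau_0)\in\Theta(z)$, which satisfy $\|\theta_+-\theta_-\|\ge\sqrt2>4/3$. For the second, take pairs in $\Theta(z)$ with temperatures $\tau_0$ and $\tau_0/4$.

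In either case, approximate both pairs by sequences of identifiable pairs. Their equilibria converge to $z$, by continuity of $\beta\mapsto z_\beta$. So the approximating pairs eventually lie in $\mathcal P$, and for fixed $N$ the total variation distance between their two data laws tends to zero.

The two events on which the estimator succeeds are eventually disjoint. The two failure probabilities therefore sum to at least $1-o(1)$ along the sequence, and the supremum is at least $1/2$. ∎

### D.2 Proof of Theorem 4.6

Here $S=1$, and constants depend only on $\varepsilon$ and $t_0$. We work on the event $\|\phi\|_*\le C_0\sqrt n$. For a profile $z$, put $x=\sqrt n\,z$. Then $\|x_j\|_1=\sqrt n$, $\|x_j\|\ge1$ and $X(z)=n^{-1/2}X(x)$.

**Step 1: Simple strategies.** Call a nonzero $h\in\mathbb R^n$ *simple* if $h/\|h\|$ is within $\eta$ of a vector that is constant outside at most $\eta n$ coordinates. By F4 and a count of coordinate sets, the simple unit vectors have a $4\eta$-net of size $\exp(O(\eta\log(e/\eta))\,n)$.

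For a fixed unit $h$, the map $v\mapsto PQ^j_vh$ is an $(n-1)\times d$ standard Gaussian matrix. By F2, its least singular value is at least $\varepsilon\sqrt n/4$, except with probability $e^{-\varepsilon^2n/50}$. Fix $\eta\in(0,1)$ small enough for a union bound over the net, with $4\eta C_0\le\varepsilon/8$. With probability $1-e^{-\Omega(n)}$,
$$n^{-1/2}\|PQ^j_vh\|\ge(\varepsilon/8)\|h\|\quad\text{for all simple }h,\text{ all unit }v\text{ and both }j.\tag{D.1}$$

If $x_j$ is not simple, then
$$\|x_j\|\le\eta^{-3/2},\qquad\|P\log x_j\|\ge\eta^{3/2}\sqrt n/2.\tag{D.2}$$
For the first bound, note that at most $\eta n$ entries exceed $1/(\eta\sqrt n)$, and the others have total squared norm at most $1/\eta$. If the second bound failed, all but $\eta n$ entries would be within a factor $e^{\eta/2}$ of the geometric mean $g$ of the entries. Those entries would satisfy $|x_j(a)-g|\le\eta x_j(a)$, making $x_j$ simple.

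**Step 2: A small singular value gives two approximate solutions.** Let $z$ be the QRE of $(\theta,\tau)$ with $\tau\ge t_0/\sqrt n$. Suppose $\|X(z)v\|=\sigma<\varepsilon/8$ for a unit $v$. By (D.1), neither $x_j$ is simple. Then (D.2) and (A.1) give constants with
$$\|X(z)\|_{\rm op}\le C_1,\qquad\|X(z)\theta\|=\tau\|y(z)\|\ge c_1.$$

Assume also $\sigma\le c_1/2$, so that $\theta\ne\pm v$. Write $\theta=av+bu$ with $u\perp v$ a unit vector and $b>0$. From $c_1\le\sigma+bC_1$ we get $b\ge c_1/(2C_1)$. Put $\tau'=\tau/b$ and $w=\tau'y(z)=X(z)\theta/b$. Then
$$\|n^{-1/2}X(x)v\|+\|n^{-1/2}X(x)u-w\|\le C\sigma.\tag{D.3}$$
By (D.2), for a suitable constant $C_2$ the pair $(x,w)$ belongs to the deterministic set
$$\Gamma=\big\{(x,w)=(\sqrt n\,z,\ \tau'y(z)):\ z\text{ fully mixed},\ t_0\le\tau'\sqrt n\le C_2,\ \|x\|,\|w\|\le C_2\big\}.$$

**Step 3: There are no such solutions.** Two points of $\Gamma$ with the same $\tau'$ satisfy $\langle x-x',w-w'\rangle\ge0$, because the logarithm is increasing. So for fixed $\tau'$, the map $(x,w)\mapsto x+w\in\mathbb R^{2n}$ does not decrease distances. By F4, each such slice has a $\delta$-net of size $(C/\delta)^{2n}$.

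Rounding $\tau'$ down to a geometric grid of ratio $1+\delta$ moves a point by at most $C_2\delta$. Thus $\Gamma$ contains a $C\delta$-net of size $(C/\delta)^{2n+1}$. The orthonormal pairs $(v,u)$ have a $\delta$-net of size $(C/\delta)^{2d}$.

If (D.3) holds with $\sigma\le\delta$, then by (A.1) its left side is at most $C\delta$ at some net point. At a fixed net point, Lemma A.1(b) and F3 bound the probability of this by $(C\delta)^{4n-4}$. The union bound is
$$(C/\delta)^{2n+2d+1}(C\delta)^{4n-4}\le C'^{\,n}\delta^{2\varepsilon n-5},$$
which is at most $e^{-n}$ for a small constant $\delta$. Hence $\sigma\ge\min\{\delta,\varepsilon/8,c_1/2\}$ with probability $1-e^{-\Omega(n)}$. This proves item 1.

**Step 4: Estimation.** Now let $\delta$ denote the confidence level, and put $\ell=\log(4n/\delta)$. By the multiplicative Chernoff bound, with probability at least $1-\delta$ all $2n$ entries satisfy
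$$|\hat z_j(a)-z_j(a)|\le\sqrt{3z_j(a)\ell/N}\le z_j(a)/2.$$
On this event,
$$\|X(\hat z)-X(z)\|_{\rm op}\le C_0\sqrt{6n\ell/N},\qquad\|y(\hat z)-y(z)\|\le2\sqrt{6n\ell/(\xi N)}.$$
Since $\xi\le1/n$, the assumption on $N$ and item 1 give $\sigma_{\min}(X(\hat z))\ge c/2$. Therefore
$$\tau\hat\beta-\theta=X(\hat z)^\dagger\big[\tau(y(\hat z)-y(z))-(X(\hat z)-X(z))\theta\big].$$
Using $\tau/\sqrt\xi\ge t_0$, the norm $\Delta$ of this vector is at most $C\tau\sqrt{n\ell/(\xi N)}$. Finally, $\|\hat\theta-\theta\|\le2\Delta$ and $|\tau/\hat\tau-1|=\big|\,\|\tau\hat\beta\|-1\big|\le\Delta$. This proves item 2. ∎
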